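# A SHORT PROOF OF THE FINITE TERMINATION OF BROYDEN'S METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1977 Gay proved that Broyden's rank-one quasi-Newton methods, so long as they are defined, solve a nonsingular $n\times n$ linear system in at most $2n$ steps if every second step has steplength one. We prove this by a single short induction: each pair of steps confines the iteration to an invariant subspace of smaller dimension. Under Gay's hypotheses (a Jacobian that is nonsingular and Lipschitz continuous at the root), we then rederive the local $2n$-step Q-quadratic convergence of Broyden's good method with unit steps. The constants obtained are explicit and do not involve $n$.

## Contents

1. Introduction
2. Termination on Linear Systems
3. Local 2n-Step Q-Quadratic Convergence
4. Concluding Remarks
5. References

## 1. Introduction

The methods of Broyden [1965] seek a zero of $f:\mathbb R^n\to\mathbb R^n$ with the help of a matrix $H_k$, which stands in for the inverse Jacobian and receives a rank-one correction after each step. Writing $f_k=f(x_k)$, we may describe the whole family as follows. Start from $x_0\in\mathbb R^n$ and a nonsingular $H_0\in\mathbb R^{n\times n}$. For $k=0,1,2,\dots$ pick a steplength $\lambda_k\ne0$ and set

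$$s_k=-\lambda_kH_kf_k, \tag{1.1a}$$

$$x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k, \tag{1.1b}$$

$$H_{k+1}=H_k+(s_k-H_ky_k)v_k^T. \tag{1.1c}$$

Here $v_k=0$ if $y_k=0$. Otherwise $v_k$ is any vector with

$$v_k^Ty_k=1\quad\text{and}\quad v_k^TH_k^{-1}s_k\neq0. \tag{1.1d}$$

In the latter case $\det H_{k+1}=(v_k^TH_k^{-1}s_k)\det H_k$, so every $H_k$ is nonsingular. The choices $v_k=H_k^Ts_k/(s_k^TH_ky_k)$ and $v_k=y_k/(y_k^Ty_k)$, when admissible, give Broyden's good and bad methods.

Broyden, Dennis, and Moré [1973] established the local Q-superlinear convergence of these two methods. Gay [1977, 1979] then discovered that (1.1) solves a nonsingular linear system within $2n$ steps if every second steplength is one. His proof runs backward through the iteration. It expands powers of $AH_{k+1}$ in terms of powers of $AH_k$, where $A$ is the matrix of the system, and so produces ever longer linearly independent Krylov sequences. Nonunit steplengths call for a further modification of the argument. Gerber and Luk [1981] extended the result to rectangular systems.

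The work closest to ours is that of O'Leary [1995], who explained termination by showing that the residuals lie in nested subspaces of decreasing dimension. Her results also cover least squares problems. A similar picture underlies the induced dimension reduction method of Wesseling and Sonneveld [1980]. As we recall O'Leary's argument (its full text was not at hand for this writing), it builds a chain of auxiliary vectors, which are shown to be linearly independent and orthogonal to the later residuals.

The picture of shrinking subspaces is thus not new, and the two identities from which we start are essentially Gay's. Our contribution is to make *invariance under all later matrices* $I-AH_k$ part of the induction hypothesis. Each subspace can then be defined simply as an image of its predecessor, and the dimension drops because the secant equation supplies a null vector. No Krylov sequences, auxiliary vectors, or proofs of linear independence are needed, and the same induction handles nonunit steplengths.

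Section 2 contains this proof. Section 3, which is not needed for the termination theorem, treats nonlinear problems, and Section 4 comments on the argument. Numbered results of Gay are cited from the 1977 version.

## 2. Termination on Linear Systems

The following statement contains both Gay's Theorem 2.2, in which all steplengths are one, and his Theorem 2.5.

**Theorem 2.1:** *Apply Algorithm (1.1) to $f(x)=Ax-b$, where $A\in\mathbb R^{n\times n}$ is nonsingular. Let $k_0=-1$, and let $k_1,\dots,k_n$ be integers with $k_i\ge k_{i-1}+2$ and $\lambda_{k_i}=1$ for $1\le i\le n$. Then $f_{k_n+1}=0$. In particular, if $\lambda_1=\lambda_3=\dots=\lambda_{2n-1}=1$, then $f_{2n}=0$.*

**Proof:** Let $F_k=I-AH_k$. Since $y_k=As_k$, (1.1) gives

$$f_{k+1}=(1-\lambda_k)f_k+\lambda_kF_kf_k, \tag{2.1}$$

$$F_{k+1}u=F_k\bigl(u-(v_k^Tu)\,y_k\bigr)\quad\text{for all }u\in\mathbb R^n. \tag{2.2}$$

Suppose $f_{k_n+1}\ne0$. For $k\le k_n$ we then have $f_k\neq0$ by (2.1), whence $y_k=-\lambda_kAH_kf_k\ne0$. We show by induction that for $0\le i\le n$ there is a subspace $V$ of dimension at most $n-i$ such that

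$$f_k\in V\quad\text{and}\quad F_kV\subseteq V\qquad\text{for all }k>k_i. \tag{2.3}$$

For $i=0$ take $V=\mathbb R^n$. Given $V$ for some $i<n$, put $m=k_{i+1}$ and

$$W=F_mV\subseteq V.$$

Because $m-1>k_i$, the vector $y_k=f_{k+1}-f_k$ lies in $V$ for every $k\ge m-1$. We check three things.

- By (2.2), $F_m$ annihilates the nonzero vector $y_{m-1}\in V$. Hence $\dim W<\dim V$.
- By (2.2), $F_{k+1}V\subseteq F_kV$ for $k\ge m$. Hence $F_kW\subseteq F_kV\subseteq F_mV=W$ for $k\ge m$.
- Since $\lambda_m=1$, we have $f_{m+1}=F_mf_m\in W$. By (2.1) and the preceding item, all later residuals stay in $W$.

Thus $W$ serves for $i+1$. For $i=n$, (2.3) gives $f_{k_n+1}\in V=\{0\}$, a contradiction. The last assertion is the case $k_i=2i-1$. ∎

The conclusion of Theorem 2.5 in [Gay, 1977] reads $f_{k_n}=0$. This is an indexing slip for $f_{k_n+1}=0$, since step $k_n$ must be taken. For example, with $n=1$, $f(x)=x$, $x_0=1$, $H_0=1/2$, and unit steplengths, we may take $k_1=1$, yet $f_1=1/2$.

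## 3. Local 2n-Step Q-Quadratic Convergence

We turn to Broyden's good method with unit steplengths, written in terms of $B_k=H_k^{-1}$:

$$s_k=-B_k^{-1}f_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=f_{k+1}-f_k, \tag{3.1a}$$

$$B_{k+1}=\begin{cases}B_k+(y_k-B_ks_k)s_k^T/(s_k^Ts_k)&\text{if }s_k^TB_k^{-1}y_k\ne0,\\ B_k&\text{otherwise.}\end{cases} \tag{3.1b}$$

In the first case of (3.1b), direct multiplication shows that $B_{k+1}^{-1}$ is given by (1.1c) with $v_k=H_k^Ts_k/(s_k^TH_ky_k)$, and this $v_k$ satisfies (1.1d). So (3.1) is an instance of (1.1), provided the update is skipped only when $s_k=0$.

The proof below follows Gay's plan of comparing the iteration with a run on the linearized problem. Its first part is the bounded deterioration argument of [Broyden, Dennis, & Moré, 1973]. We shorten the comparison by normalizing the problem and by keeping a contraction factor, so that one pair of bounds serves for all steps.

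Norms are Euclidean or induced by the Euclidean norm. Let $P(s)=ss^T/(s^Ts)$, with $P(0)=0$. We shall use the inequality

$$\|P(s)-P(t)\|\,\|s\|\le\|s-t\|. \tag{3.2}$$

This is clear if $s$ or $t$ is zero. Otherwise let $\theta$ be the angle between them. The symmetric matrix $P(s)-P(t)$ has rank at most two and trace zero, and its square has trace $2\sin^2\theta$. Its norm is therefore $\sin\theta$, and $\|s\|\sin\theta$ is the distance from $s$ to the line spanned by $t$.

**Theorem 3.1:** *Let $f:\mathbb R^n\to\mathbb R^n$ be differentiable, with $f(x^*)=0$ and $A=f'(x^*)$ nonsingular. Suppose there are $\Lambda,r>0$ such that $\|f'(x)-A\|\le\Lambda\|x-x^*\|$ whenever $\|x-x^*\|\le r$, and put $L=\Lambda\|A^{-1}\|$. If*

$$\|x_k-x^*\|\le r\quad\text{and}\quad\|A^{-1}B_k-I\|+2L\|x_k-x^*\|\le\tfrac16 \tag{3.3}$$

*for $k=0$, then Algorithm (3.1) is well defined, $x_k\to x^*$, and*

$$\|x_{\ell+2n}-x^*\|\le4L\,\|x_\ell-x^*\|^2\qquad\text{for all }\ell\ge0. \tag{3.4}$$

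The starting condition holds if $\|x_0-x^*\|\le\min\{r,1/(24L)\}$ and $\|B_0-A\|\le1/(12\|A^{-1}\|)$, so this statement contains Gay's Theorem 3.1.

**Proof:** Replacing $f$ by $A^{-1}f$ and $B_k$ by $A^{-1}B_k$ changes neither the iterates nor the test in (3.1b). After a translation we may therefore assume that $x^*=0$, $A=I$, and $f(x)=x+g(x)$, where $g(0)=0$ and $\|g'(x)\|\le L\|x\|$ for $\|x\|\le r$. By the mean value inequality,

$$\|g(x)-g(z)\|\le L\|x\|\,\|x-z\|\qquad\text{if }\|z\|\le\|x\|\le r. \tag{3.5}$$

We first show that (3.3) persists. Assume it for some $k$, and write $E_k=B_k-I$. Then $B_k$ is nonsingular, $\|B_k^{-1}\|\le\frac65$, and $x_{k+1}=B_k^{-1}(E_kx_k-g(x_k))$. Hence (3.3) and (3.5) give

$$\|x_{k+1}\|\le\tfrac15\|x_k\|,\quad\text{and so}\quad\|x_{k+1}\|\le\tfrac14\|s_k\|. \tag{3.6}$$

They also show that

$$y_k-B_ks_k=-E_ks_k+g(x_{k+1})-g(x_k)$$

has norm at most $\frac16\|s_k\|$. Thus $s_k^TB_k^{-1}y_k\ge\frac45\|s_k\|^2$, and the update is skipped only if $s_k=0$. Whether or not it is skipped,

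$$E_{k+1}=E_k\bigl(I-P(s_k)\bigr)+R_k\quad\text{with}\quad\|R_k\|\le L\|x_k\|. \tag{3.7}$$

It follows that $\|E_{k+1}\|+2L\|x_{k+1}\|\le\|E_k\|+\frac75L\|x_k\|\le\frac16$. So (3.3), (3.6), and (3.7) hold for all $k$, and $x_k\to0$. Since every pair $x_\ell,B_\ell$ satisfies the starting condition, it suffices to prove (3.4) for $\ell=0$.

Let hats denote the quantities generated by (3.1) for $\hat f(x)=x$ from the same $x_0$ and $B_0$. The preceding paragraph applies to them with $g=0$ and $\hat R_k=0$. In particular this run is an instance of (1.1), so $\hat x_{2n}=0$ by Theorem 2.1. With $\eta=L\|x_0\|^2$, it is now enough to show that

$$\|x_k-\hat x_k\|\le4\eta\quad\text{and}\quad\|B_k-\hat B_k\|\,\|x_k\|\le\eta \tag{3.8}$$

for all $k$. Both left-hand sides vanish for $k=0$. If (3.8) holds for $k$, then

$$x_{k+1}-\hat x_{k+1}=\hat B_k^{-1}\hat E_k(x_k-\hat x_k)+\hat B_k^{-1}(B_k-\hat B_k)B_k^{-1}x_k-B_k^{-1}g(x_k)$$

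has norm at most $\left(\frac45+\frac{36}{25}+\frac65\right)\eta\le4\eta$. Consequently $\|s_k-\hat s_k\|\le8\eta$. By (3.7),

$$B_{k+1}-\hat B_{k+1}=(B_k-\hat B_k)\bigl(I-P(s_k)\bigr)+R_k+\hat E_k\bigl(P(\hat s_k)-P(s_k)\bigr).$$

Take norms and multiply by $\|x_{k+1}\|$. Apply the first inequality of (3.6) to the first two terms, and the second inequality together with (3.2) to the last. This yields

$$\|B_{k+1}-\hat B_{k+1}\|\,\|x_{k+1}\|\le\tfrac15\eta+\tfrac15\eta+\tfrac16\cdot\tfrac14\cdot8\eta\le\eta,$$

which completes the induction. ∎

## 4. Concluding Remarks

The proof of Theorem 2.1 shows where the factor two comes from. One step, of any nonzero steplength, gives the next matrix $I-AH_m$ a null vector in the current subspace. A unit step then moves the residual into the image of that subspace under $I-AH_m$, which is smaller. From there on the same recurrences run in fewer dimensions. Gay's Theorem 2.4, which we have neither used nor reproved, shows that all $2n$ steps can be needed.

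The nonsingularity of $A$ and the $H_k$ enters that proof only once, to ensure that $y_k\ne0$ while $f_k\neq0$. The vectors $v_k$ enter only as linear functionals. Theorem 2.1 and its proof therefore hold over any field.
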